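\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\sqnorm}[1]{\left\| #1 \right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\newcommand{\Var}[1]{\mathbb{V}\!\left[ #1 \right]}
\newcommand{\oma}{\omega_{\mathrm{av}}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{\bf EF-FM: The Optimal Trade-off between Error Feedback and Communication Rounds under Biased Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
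Distributed gradient methods cope with lossy compression in two ways. Error feedback lets a worker correct its next message using the outcome of the previous ones. Variance reduction can be done without this knowledge, by compressing differences of gradients. The algorithm \algname{EF-BV} of \citet{efbv} merges the two mechanisms for compressors with relative bias $\eta$ and relative variance $\omega$, and it uses feedback after every round. We determine how much feedback is needed. Consider smooth strongly convex problems with condition number $\kappa$, and span methods that use $T$ compressed rounds and $F$ feedback steps. With deterministic compressors, the optimal trade-off to reach accuracy $\epsilon$ is
\[
T^{1-s}F^{s}\asymp\sqrt{\kappa}\,\log\tfrac1\epsilon,\qquad s=\tfrac1\pi\arcsin\eta,
\]
over the whole range $\log\frac1\epsilon\lesssim F\leq T$. Heterogeneity of the workers adds one constraint, a minimal value of $F$, which we also determine. With random compressors and $F\leq T/(1+\omega)$, the number of rounds is multiplied by a factor that we identify up to a logarithm. The upper bounds are attained by a new algorithm, in which a momentum of fractional order is applied half before and half after the compressor. The lower bounds hold even if a feedback step is an unlimited lossless exchange. The same results give the optimal complexity when feedback is delayed, when it is replaced by occasional uncompressed messages, and, for identical workers, when it is absent.
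\end{abstract}

\section{Introduction}

When many machines train one model, the vectors that they exchange are usually compressed. Many compressors are biased, and plugging them into distributed gradient descent can make it diverge \citep{bez20}. The standard remedy is \emph{error feedback} \citep{sei14}: the sender compares what was delivered with what it meant to send, and corrects the difference later.

The theory of error feedback generally takes for granted that this comparison is made after every message. This need not be the case. The distortion may occur in the network, out of sight of the sender, and acknowledgments may be late or costly. Some methods never look at their compression errors, and send an uncompressed vector from time to time instead. In this paper, we count feedback as a resource, next to the number of rounds, and we find the optimal way to trade one for the other.\medskip

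\noindent\textbf{Problem.}\ \ A master and $n\geq1$ workers want to solve
\begin{equation}
\operatorname*{minimize}_{x\in\mathbb{R}^d}\ f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),\label{eqpb}
\end{equation}
where worker $i$ has access to $\nabla f_i$, and $f$ is $L$-smooth and $\mu$-strongly convex. We write $x^\star$ for the minimizer, $f^\star\eqdef f(x^\star)$ and $\kappa\eqdef L/\mu$. For vectors $v_1,\ldots,v_n$ with average $v$, let $\Var{v_i}\eqdef\frac1n\sum_i\|v_i-v\|^2$. We measure heterogeneity by a constant $\delta\geq0$ such that, for all $x,y\in\mathbb{R}^d$,
\begin{equation}
\Var{\nabla f_i(x)-\nabla f_i(y)}\leq2\delta\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).\label{eqhet}
\end{equation}
This is a two-point form of the expected residual condition \citep{gow21}. If every $f_i$ is convex and $L_{\max}$-smooth, then \eqref{eqhet} holds with $\delta=L_{\max}$, by cocoercivity. If the $f_i$ differ by affine functions, it holds with $\delta=0$. The gradients $\nabla f_i(x^\star)$ are arbitrary. All methods start from $x^0=0$, and we call an output $\hat x$ \emph{$\epsilon$-accurate} if
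\[
\Exp{\|\hat x-x^\star\|^2}\leq\epsilon\left(\|x^0-x^\star\|^2+\mu^{-2}\,\Var{\nabla f_i(x^\star)}\right).
\]

\noindent\textbf{Prior work: feedback after every round.}\ \ \algname{DIANA} \citep{mis19} and \algname{EF21} \citep{ric21} update a control variate with each compressed message. \citet{efbv} showed that both are instances of \algname{EF-BV}, and introduced the class $\mathbb{C}(\eta,\omega)$ in which we work. With unlimited feedback, the accelerated dependence on $\kappa$ is attainable. \citet{he23b} proved nearly matching bounds for independent unbiased compressors. \citet{he23a} did so for contractive ones, with the method \algname{NEOLITHIC}; see also \citet{gao25}.\medskip

\noindent\textbf{Prior work: little or no feedback.}\ \ \algname{MARINA} \citep{gor21} compresses differences of gradients and occasionally sends an exact gradient. It was designed for unbiased compressors, and \citet{ric22} give a nonaccelerated variant for biased ones. A single worker that compresses its current gradient provides an oracle with relative error $\eta$ \citep{pol87}. The published guarantees of acceleration that we know for this oracle require $\eta$ to be polynomially small in $1/\kappa$ or in the accuracy \citep{gan22,kor23,vas25,tyu26}. On the negative side, \citet{vas26} used potential theory to show that any fixed relative error rules out the accelerated rate, already for quadratics. That lower bound is the closest earlier result to ours. It concerns the relative error oracle, without feedback.\medskip

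\noindent\textbf{Motivation and challenge.}\ \ Thus, a fixed bias costs a constant factor with full feedback, and more than any constant factor without it. To our knowledge, the complexity between these two ends is not known. If feedback is available once every $\tau$ rounds, an accelerated method can wait for it, which takes about $\tau\sqrt\kappa$ rounds per digit of accuracy. To do better, it must build up momentum from messages whose errors are still uncorrected. This leads to the following problem.

{\itshape Given the bias and the variance of the compressors:
\begin{enumerate}
\item[a.] How many rounds are needed with one feedback step every $\tau$ rounds?
\item[b.] How many feedback steps are needed, if rounds are free?
\item[c.] Can one algorithm be optimal for all values of $\tau$?
\end{enumerate}}

\begin{table}[t]
\caption{Properties of some compressed gradient methods, according to their original analyses.}\label{tab1}
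\centering\medskip
\begin{tabular}{lcccc}
&\algname{EF-BV}&\algname{MARINA}&\algname{NEOLITHIC}&\algname{EF-FM}\\\hline
allows biased compressors&\cmark&\xmark&\cmark&\cmark\\\hline
accelerated in $\kappa$&\xmark&\xmark&\cmark&\cmark\\\hline
needs feedback in only a fraction of the rounds&\xmark&\cmark&\xmark&\cmark\\\hline
optimal trade-off between rounds and feedback&\xmark&\xmark&\xmark&\cmark\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}\ \ Throughout the paper, $\eta\in(0,1)$ is fixed, the constants in $\mathcal{O},\Omega,\Theta,\asymp$ depend only on $\eta$, and
\[
s\eqdef\tfrac1\pi\arcsin\eta\in\big(0,\tfrac12\big).
\]
\begin{enumerate}
\item We show that the optimal number of rounds, for span methods with one feedback step every $\tau\geq1+\omega$ rounds on average, is of order
\begin{equation}
\mathcal{T}\eqdef\left((1+\oma)^{1-s}\,\tau^{s}\sqrt{\frac L\mu}+\tau\sqrt{\frac\delta\mu}\right)\log\frac1\epsilon,\label{eqmain}
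\end{equation}
where $\oma\leq\omega$ is the variance that remains after averaging. Theorem~\ref{theomain} gives the exact range of parameters. The bounds match up to a constant for deterministic compressors, and up to a factor $\log(e\tau)$ in general.
\item We propose the algorithm \algname{EF-FM}, for \emph{Error Feedback with Fractional Momentum}, which attains \eqref{eqmain} on all smooth strongly convex problems; see Tab.~\ref{tab1}. For identical workers, it can run with no feedback at all. The exponent of $\kappa$ is then $1/(2-2s)$, which is optimal.
\item We prove the matching lower bounds. They allow feedback steps to be placed adaptively and to reveal all vectors exactly.
\item We deduce the optimal complexity of delayed error feedback, and of variance reduction with occasional uncompressed messages.
\end{enumerate}

\section{Compressors and feedback}

\subsection{Compressors with bias and variance}

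We use the framework of \citet{efbv}. A random operator $\mathcal{C}$ on $\mathbb{R}^d$ is in $\mathbb{C}(\eta,\omega)$ if, for every $x$,
\[
\big\|\Exp{\mathcal{C}(x)}-x\big\|\leq\eta\|x\|\quad\mbox{and}\quad\Exp{\sqnorm{\mathcal{C}(x)-\Exp{\mathcal{C}(x)}}}\leq\omega\|x\|^2.
\]
In each round, worker $i$ communicates through some $\mathcal{C}_i\in\mathbb{C}(\eta,\omega)$. The compressors of different rounds are independent and may have different laws. Within a round, they have average relative variance $\oma\in[0,\omega]$: for all $x_1,\ldots,x_n$,
\[
\Exp{\Big\|\frac1n\sum_{i=1}^n\big(\mathcal{C}_i(x_i)-\Exp{\mathcal{C}_i(x_i)}\big)\Big\|^2}\leq\frac{\oma}{n}\sum_{i=1}^n\|x_i\|^2.
\]
For independent workers, one can take $\oma=\omega/n$.

\subsection{Rounds and feedback steps}\label{secmodel}

A \emph{span method} maintains a subspace $\mathcal{S}$ at the master and a subspace $\mathcal{W}_i$ at each worker. They all start as $\{0\}$, and they grow by two operations.
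\begin{enumerate}
\item In a \textbf{round}, the master chooses $y\in\mathcal{S}$, and $\nabla f_i(y)$ is added to $\mathcal{W}_i$. Then every worker chooses $m_i\in\mathcal{W}_i$, and the $n$ messages $\mathcal{C}_i(m_i)$ are added to $\mathcal{S}$.
\item In a \textbf{feedback step}, each of $\mathcal{S},\mathcal{W}_1,\ldots,\mathcal{W}_n$ is replaced by the sum of them all.
\end{enumerate}
The output is a vector of $\mathcal{S}$. All choices, including the times of the feedback steps, may be random and may depend arbitrarily on the past and on the problem itself.

Between two feedback steps, a worker can therefore use momentum, gradient differences and old control variates. It cannot insert into its messages a recent output of a compressor, or a recent iterate, which is a combination of such outputs. \algname{DIANA}, \algname{EF21} and \algname{EF-BV}, initialized at zero, are span methods with a feedback step after every round. In \algname{MARINA}, the feedback steps are the uncompressed rounds.

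We made the feedback step generous in order to strengthen the lower bounds. Our algorithm needs much less: each worker learns its own delivered messages, and one vector averaged over the workers.

\subsection{Reducing the variance and reducing the bias}

Let $\mathcal{C}_i^{[b]}(x)$ be the average of the messages obtained by sending the same $x$ in $b$ rounds. This needs no feedback, and it reduces the variance but not the bias.

\begin{proposition}\label{propb}
For all $m_1,\ldots,m_n$ with average $m$,
\[
\Exp{\Big\|\frac1n\sum_{i=1}^n\mathcal{C}_i^{[b]}(m_i)-m\Big\|^2}\leq\Big(\eta^2+\frac{\oma}{b}\Big)\big(\|m\|^2+\Var{m_i}\big).
\]
\end{proposition}
\begin{proof}
The last factor equals $\frac1n\sum_i\|m_i\|^2$. The squared bias is at most $\eta^2$ times this quantity, by convexity. The variance is at most $\oma/b$ times this quantity, because the rounds are independent.
\end{proof}

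To reduce the bias, we compress successive residuals, as in \citet{he23a}. Let $b'\eqdef1+\lceil2\omega/(1-\eta^2)\rceil$. Given $r^0\eqdef x$, worker $i$ sends $\mathcal{C}_i^{[b']}(r^j)$ and, after a feedback step, forms $r^{j+1}\eqdef r^j-\mathcal{C}_i^{[b']}(r^j)$. After $J$ repetitions, both sides know the sum $\mathcal{M}_i(x)\eqdef x-r^J$ of the transmitted vectors.

\begin{proposition}\label{propM}
Transmitting $\mathcal{M}_i(x)$ takes $Jb'$ rounds and $J$ feedback steps, and
\[
\Exp{\|\mathcal{M}_i(x)-x\|^2}\leq\rho\|x\|^2,\quad\mbox{with }\rho\eqdef\big((1+\eta^2)/2\big)^J.
\]
\end{proposition}
\begin{proof}
Each repetition multiplies $\Exp{\|r^j\|^2}$ by at most $\eta^2+\omega/b'\leq(1+\eta^2)/2$.
\end{proof}

\section{Proposed algorithm \algname{EF-FM}}

Choose integers $N\geq1$ and $b\geq1$ such that $\bar\eta\eqdef\sqrt{\eta^2+\oma/b}<1$, and set
\[
q\eqdef1-\frac2\pi\arcsin\bar\eta\in(0,1),\qquad\beta\eqdef1-\frac1N.
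\]
Define the weights $\varphi_j\geq0$ by
\[
\sum_{j\geq0}\varphi_j\zeta^j=(1-\beta\zeta)^{-q/2};\quad\mbox{that is,}\quad\varphi_0=1,\quad\varphi_j=\beta\,\frac{j-1+q/2}{j}\,\varphi_{j-1}.
\]
\algname{EF-FM} is shown as Algorithm~\ref{alg}. Each cycle $k$ consists of an inner loop without feedback, followed by one update of the control variates $h_i$ and of the stored errors $e_i$. A cycle takes $Nb+Jb'$ rounds and $J$ feedback steps. A vector written without its index $i$ denotes the average over the workers.

\begin{algorithm}[t]
\caption{\algname{EF-FM}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, $b$, $J$, $\gamma>0$, $a\in[0,1)$; \ $z^0=x^0$, \ $h_i^0=e_i^0=0$
\FOR{$k=0,1,\ldots$}
\STATE master: $w^0\eqdef x^k$, \ $\bar y\eqdef(1-a)x^k+az^k$, \ $d^{-1}\eqdef0$
\FOR{$t=0,\ldots,N-1$}
\STATE master: broadcast $y^t\eqdef\beta w^t+(1-\beta)\bar y-\gamma\big(\beta d^{t-1}+\sum_{j=1}^t\varphi_jd^{t-j}\big)$
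\STATE worker $i$: $m_i^t\eqdef\sum_{j=0}^t\varphi_j\big(\nabla f_i(y^{t-j})-h_i^k+h^k\big)$, \ send $d_i^t\eqdef\mathcal{C}_i^{[b]}(m_i^t)$
\STATE master: $v^t\eqdef\sum_{j=0}^t\varphi_jd^{t-j}$, \ $w^{t+1}\eqdef\beta w^t+(1-\beta)\bar y-\gamma v^t$
\ENDFOR
\STATE master: $x^{k+1}\eqdef\frac1{1+\beta}\big(\beta x^k+\bar y-\gamma\sum_{t=0}^{N-1}v^t\big)$
\STATE worker $i$: $g_i\eqdef\frac1N\sum_{t=0}^{N-1}\nabla f_i(y^t)$, \ $h_i^{k+1}\eqdef h_i^k+\mathcal{M}_i(g_i+e_i^k-h_i^k)$
\STATE worker $i$: $e_i^{k+1}\eqdef(1-a)(g_i+e_i^k-h_i^{k+1})$
\STATE master: broadcast $h^{k+1}$, \ $z^{k+1}\eqdef(1-a)z^k+ax^k-\frac{2a}\mu h^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The inner loop: fractional momentum on both sides of the compressor}

Ordinary momentum applies the filter $(1-\beta\zeta)^{-1}$ to the gradients, and this turns their phase by almost $\pi/2$. A compressor can turn a vector by a further angle $\arcsin\bar\eta$, and beyond a total of $\pi/2$ the update is no longer a descent. The filter $(1-\beta\zeta)^{-q}$ turns the phase by less than $q\pi/2=\pi/2-\arcsin\bar\eta$, which leaves exactly the necessary margin. Fractional filters of constant phase go back to \citet{bod45}, and frequency-domain analyses of gradient methods are developed in \citet{les16} and \citet{gan22}.

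The main point of the design is that \emph{half of the filter is applied by the workers and half by the master}. The compression error and the decrease of $f$ are then governed by the same quantity, $\sum_t\|m^t\|^2$. For this reason, the whole margin can be used on every smooth convex function. As Lemma~\ref{lemcycle} shows, the inner loop acts like one gradient step with the large stepsize
\[
\Gamma\eqdef\gamma N^{1+q}.
\]

\subsection{The outer loop: error feedback once per cycle}

The outer loop accelerates these large steps by linear coupling \citep{all17}. The pull of the inner iterates toward a snapshot is borrowed from \algname{Katyusha} \citep{all18}. The sequence $z^k$ needs accurate sums of the averaged gradients $g$, and lines 10--11 supply them by combining control variates with classical error feedback. The shift $-h_i+h$ in line 6 averages to zero, and has been used with error feedback by \citet{gor20} and \citet{sti20}. The virtual iterate $z^k-\sigma e^k$ in our analysis is the device of \citet{sti19}.

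\section{Linear convergence results}

We set $c\eqdef(1-\bar\eta^2)/7500$. No attempt was made to optimize numerical constants.

\begin{theorem}\label{theo1}
In \algname{EF-FM}, suppose that $\rho\leq c/300$ and that
\[
0<\gamma\leq\frac1{10L},\qquad\Gamma\delta\leq c,\qquad\Gamma\mu\leq1,\qquad a=\sqrt{c\,\Gamma\mu}.
\]
With $\sigma\eqdef\frac{2a}{(1-a)\mu}$, define the Lyapunov function
\begin{align*}
\Psi^k\eqdef{}&(1+\beta)\big(f(x^k)-f^\star\big)+\frac\mu4\sqnorm{z^k-\sigma e^k-x^\star}\\
&+\Gamma\Big(2\,\Var{\nabla f_i(x^k)-h_i^k}+2c\|h^k\|^2+\frac{16}n\sum_{i=1}^n\|e_i^k\|^2\Big).
\end{align*}
Then $\Exp{\Psi^k}\leq\left(1-\frac a4\right)^k\Psi^0$ for every $k\geq0$.
\end{theorem}

\begin{theorem}\label{theo2}
Suppose that $f_1=\cdots=f_n$. Run \algname{EF-FM} with $a=0$ and without lines 10--12, keeping $h_i^k=0$, so that no feedback is used. If $0<\gamma\leq\frac1{10L}$ and $\Gamma\mu\leq1$, then, for every $k\geq0$,
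\[
\Exp{f(x^k)-f^\star}\leq(1-6c\,\Gamma\mu)^k\big(f(x^0)-f^\star\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\tau\geq1+\omega$ and $\Lambda\eqdef\log\frac{e\tau}{1+\oma}$. With suitable parameters, \algname{EF-FM} is $\epsilon$-accurate after
\[
T=\mathcal{O}\left(\Big((1+\oma\Lambda)^{1-s}\tau^s\sqrt\kappa+\tau\sqrt{\delta/\mu}+\tau\Big)\log\frac{8\kappa}\epsilon\right)
\]
rounds and at most $T/\tau$ feedback steps.
\item[(ii)] If $f_1=\cdots=f_n$, it is $\epsilon$-accurate with no feedback step after
\[
\mathcal{O}\left(\big(1+\oma\log(e\kappa)\big)\,\kappa^{\frac1{2-2s}}\log\frac{8\kappa}\epsilon\right)\mbox{ rounds.}
\]
\end{enumerate}
\end{corollary}

\begin{remark}[low and high bias]
As $\eta\to0$, the exponent $s$ of $\tau$ tends to $0$ and the exponent of $\kappa$ in (ii) tends to $\frac12$. As $\eta\to1$, they tend to $\frac12$ and $1$. For $\eta=\frac12$, they are $\frac16$ and $\frac35$.
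\end{remark}

\begin{remark}[many workers]
In the bound of \citet{efbv} for \algname{EF-BV}, averaging over the workers gains at most a factor $1/\eta$. In (i), with $\tau=1+\omega$ and $n\geq\omega\Lambda$ independent workers, the factor in front of $\sqrt\kappa$ drops from $1+\omega$ to $(1+\omega)^s$. The compressor \texttt{comp-}$(k,d/2)$ used in their experiments has $\eta=1/\sqrt2$, so that $s=\frac14$.
\end{remark}

\begin{remark}[lossy broadcast]
The case $n=1$ of (ii) also covers arbitrarily heterogeneous machines that hold the model and send exact gradients to an aggregator, which replies through a lossy broadcast with a common output. The aggregator plays the role of the worker. It never needs to know the model, or what the machines received.
\end{remark}

\section{Lower bounds and optimal complexity}

The first lower bound already holds for identical workers.

\begin{theorem}\label{theo3}
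Let $\kappa\geq2500$, $\tau\geq1+\oma$, $T\geq1$, and
\[
N\eqdef\left\lfloor\min\left(\frac\tau{1+\oma},\Big(\frac\kappa{2500}\Big)^{\frac1{2-2s}}\right)\right\rfloor.
\]
There exist a dimension $d$, an $L$-smooth and $\mu$-strongly convex quadratic $f=f_1=\cdots=f_n$ with $x^\star\neq0$, and compressors in $\mathbb{C}(\eta,\omega)$ with average relative variance $\oma$, such that every span method with $T$ rounds and at most $T/\tau$ feedback steps in expectation satisfies
\[
\Exp{\|\hat x-x^\star\|^2}\geq\frac18\exp\left(-\frac{200\,T}{(1+\oma)N^s\sqrt\kappa}\right)\|x^\star\|^2.
\]
\end{theorem}

The second one shows that, with heterogeneous workers, additional rounds cannot make up for missing feedback.

\begin{theorem}\label{theo4}
Let $n\geq2$, $32\mu/\eta^2\leq\delta\leq L$ and $T\geq1$. There exist a dimension $d$, convex $\delta$-smooth quadratics $f_i$ with a common minimizer $x^\star\neq0$ and a $\mu$-strongly convex average, and compressors in $\mathbb{C}(\eta,0)$, such that every span method with $T$ rounds and at most $F$ feedback steps in expectation satisfies
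\[
\Exp{\|\hat x-x^\star\|^2}\geq\frac18\exp\left(-\frac{12F}{\eta}\sqrt{\frac\mu\delta}\right)\|x^\star\|^2.
\]
\end{theorem}

Let $T^\star(\tau)$ be the least $T$ for which some span method, with $T$ rounds and at most $T/\tau$ feedback steps, is $\epsilon$-accurate in every dimension, for all functions and compressors with parameters $n,L,\mu,\delta,\eta,\omega,\oma$. Our main result is the following.

\begin{theorem}\label{theomain}
Let $n\geq2$, $\kappa\geq2500$, $0\leq\delta\leq L$, $\tau\geq1+\omega$ and $0<\epsilon\leq1/\kappa$. Suppose that
\begin{equation}
\tau\leq(1+\oma)\,\kappa^{\frac1{2-2s}}\qquad\mbox{or}\qquad\delta\geq32\mu/\eta^2.\label{eqrange}
\end{equation}
Then, with $\mathcal{T}$ as in \eqref{eqmain} and $\Lambda=\log\frac{e\tau}{1+\oma}$,
\[
T^\star(\tau)=\Omega(\mathcal{T})\qquad\mbox{and}\qquad T^\star(\tau)=\mathcal{O}\left(\Big(\frac{1+\oma\Lambda}{1+\oma}\Big)^{1-s}\mathcal{T}\right).
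\]
In particular, $T^\star(\tau)=\Theta(\mathcal{T})$ whenever $\oma\Lambda\leq1$.
\end{theorem}

\begin{proof}
Both $\log\frac{8\kappa}\epsilon$ and $\log\frac1{8\epsilon}$ are $\Theta(\log\frac1\epsilon)$. Let $X\eqdef(1+\oma)^{1-s}\tau^s\sqrt\kappa$ and $Y\eqdef\tau\sqrt{\delta/\mu}$. The first condition in \eqref{eqrange} is equivalent to $X\geq\tau$, and the second implies $Y\geq\tau$. So the additive term $\tau$ in Corollary~\ref{cor}(i) can be dropped, and the upper bound follows.

In Theorems \ref{theo3} and \ref{theo4}, we have $\Var{\nabla f_i(x^\star)}=0$. If the first condition holds, then $N^s=\Theta\big((\frac\tau{1+\oma})^s\big)$ in Theorem~\ref{theo3}, so that $T^\star(\tau)=\Omega(X\log\frac1\epsilon)$. If the second holds, Theorem~\ref{theo4} gives $T^\star(\tau)=\Omega(Y\log\frac1\epsilon)$. If one of the two conditions fails, the corresponding term is $\mathcal{O}(\tau)$ and is dominated by the other one.
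\end{proof}

For deterministic compressors, substituting $\tau=T/F$ describes the achievable pairs $(T,F)$, up to constants and within the range \eqref{eqrange}, by the two inequalities
\[
T^{1-s}F^s\gtrsim\sqrt{L/\mu}\,\log\tfrac1\epsilon\qquad\mbox{and}\qquad F\gtrsim\sqrt{\delta/\mu}\,\log\tfrac1\epsilon.
\]

\subsection{Implications for error feedback}

Suppose that feedback is unlimited but late: a vector produced in round $t$ becomes available to everyone from round $t+\tau$ on. A span method with a feedback step every $\tau$ rounds can simulate any such method, so our lower bounds apply. Conversely, \algname{EF-FM} can wait $\tau$ rounds at each feedback step, which at most doubles the bound of Corollary~\ref{cor}(i). Hence Theorem~\ref{theomain} also gives the optimal complexity under a delay $\tau$. The delay multiplies the term $\sqrt{L/\mu}$ by $\tau^s$ and the term $\sqrt{\delta/\mu}$ by $\tau$.

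Without any feedback, Theorem~\ref{theo3} applies with $\tau$ arbitrarily large, and gives
\[
\Omega\Big((1+\oma)\,\kappa^{\frac1{2-2s}}\log\tfrac1\epsilon\Big)
\]
rounds. This matches Corollary~\ref{cor}(ii), up to the logarithm that multiplies $\oma$. So, for identical workers, error feedback lowers the optimal exponent of $\kappa$ from $\frac{\pi}{2(\pi-\arcsin\eta)}$ to $\frac12$.

\subsection{Implications for variance reduction}

Suppose that workers never see their compression errors, but can send an exact vector for the price of $\tau$ compressed ones. Taking $\mathcal{M}_i=\mathrm{Id}$ in \algname{EF-FM} gives $\rho=0$ and $e_i^k=0$, and the algorithm becomes a variance-reduced method in the style of \algname{MARINA}. Its total cost is bounded as in Corollary~\ref{cor}(i). Conversely, a span method of total cost $T$ has at most $T$ rounds and at most $T/\tau$ feedback steps. Hence Theorem~\ref{theomain} also gives the optimal total cost of such methods. By Theorem~\ref{theo4}, when $\delta$ is comparable to $L$, they need as many exact messages, in order of magnitude, as accelerated gradient descent without compression.

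\section{Limitations}

The lower bounds are for the span methods of Sect.~\ref{secmodel}. They do not cover local training, or workers that rotate their vectors before compression. Since our constants depend on $\eta$, the results do not describe the regime where $\eta$ tends to $1$ with the dimension, as for \texttt{top-}$k$ with $k\ll d$. We do not claim optimality for $\tau<1+\omega$, or for distinct workers outside the range \eqref{eqrange}, and we do not know whether the factor $\Lambda$ is necessary. Problem \eqref{eqpb} has no nonsmooth regularizer. Finally, \algname{EF-FM} stores up to $N$ vectors per node, and we have not tested it numerically.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{all18} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem[Allen-Zhu and Orecchia(2017)]{all17} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.
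\bibitem[Beznosikov et al.(2020)]{bez20} A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, and M.~Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.
\bibitem[Bode(1945)]{bod45} H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem[Condat et al.(2022)]{efbv} L.~Condat, K.~Yi, and P.~Richt\'arik. EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization. \emph{NeurIPS}, 2022.
\bibitem[Driscoll et al.(1998)]{dri98} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40, 1998.
\bibitem[Gannot(2022)]{gan22} O.~Gannot. A frequency-domain analysis of inexact gradient methods. \emph{Math. Program.}, 194, 2022.
\bibitem[Gao et al.(2025)]{gao25} Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.
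\bibitem[Gorbunov et al.(2020)]{gor20} E.~Gorbunov, D.~Kovalev, D.~Makarenko, and P.~Richt\'arik. Linearly converging error compensated SGD. \emph{NeurIPS}, 2020.
\bibitem[Gorbunov et al.(2021)]{gor21} E.~Gorbunov, K.~Burlachenko, Z.~Li, and P.~Richt\'arik. MARINA: Faster non-convex distributed learning with compression. \emph{ICML}, 2021.
\bibitem[Gower et al.(2021)]{gow21} R.~M. Gower, O.~Sebbouh, and N.~Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. \emph{AISTATS}, 2021.
\bibitem[He et al.(2023a)]{he23a} Y.~He, X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
\bibitem[He et al.(2023b)]{he23b} Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
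\bibitem[Kornilov et al.(2023)]{kor23} N.~Kornilov, E.~Gorbunov, M.~Alkousa, F.~Stonyakin, P.~Dvurechensky, and A.~Gasnikov. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.
\bibitem[Lessard et al.(2016)]{les16} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem[Meerschaert and Tadjeran(2004)]{mee04} M.~M. Meerschaert and C.~Tadjeran. Finite difference approximations for fractional advection--dispersion flow equations. \emph{J. Comput. Appl. Math.}, 172, 2004.
\bibitem[Mishchenko et al.(2019)]{mis19} K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
\bibitem[Nesterov(2004)]{nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
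\bibitem[Polyak(1987)]{pol87} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem[Richt\'arik et al.(2021)]{ric21} P.~Richt\'arik, I.~Sokolov, and I.~Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. \emph{NeurIPS}, 2021.
\bibitem[Richt\'arik et al.(2022)]{ric22} P.~Richt\'arik et al. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. \emph{ICML}, 2022.
\bibitem[Seide et al.(2014)]{sei14} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem[Stich(2020)]{sti20} S.~U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
\bibitem[Stich and Karimireddy(2019)]{sti19} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
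\bibitem[Tyurin et al.(2026)]{tyu26} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem[Vasin and Gasnikov(2026)]{vas26} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem[Vasin et al.(2025)]{vas25} A.~Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
\end{thebibliography}

\clearpage
\appendix
\part*{Appendix}

\section{Analysis of the inner loop}

\subsection{An inequality for the fractional filter}

The following inequality is deterministic and does not involve $f$.

\begin{lemma}\label{lemfilter}
Let $u^t,d^t\in\mathbb{R}^d$, for $0\leq t<N$, be arbitrary, and let $d^{-1}\eqdef0$. Set
\[
m^t\eqdef\sum_{j=0}^t\varphi_ju^{t-j},\quad v^t\eqdef\sum_{j=0}^t\varphi_jd^{t-j},\quad g\eqdef\frac1N\sum_{t<N}u^t,\quad V\eqdef\sum_{t<N}v^t.
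\]
Then
\begin{multline}
\sum_{t<N}\Big(\langle u^t,v^t\rangle+\frac{\|d^t-m^t\|^2-\bar\eta^2\|m^t\|^2}{2\bar\eta}\Big)\\
\geq\frac1{20}\sum_{t<N}\|d^t-\beta d^{t-1}\|^2+25c\Big(N^{1+q}\|g\|^2+\frac{\|V\|^2}{N^{1+q}}\Big).\label{eqfilter}
\end{multline}
\end{lemma}

\begin{proof}
Let $\alpha\eqdef1-\bar\eta^2$, so that $25c=\alpha/300$. We have $\bar\eta=\cos\frac{q\pi}2$ and $\sqrt\alpha=\sin\frac{q\pi}2\leq\frac{q\pi}2$.

For $t\geq N$, set $u^t\eqdef0$, define $m^t$ by the same formula as before, set $d^t\eqdef m^t$, and define $v^t$ by the same formula as before. The four sequences are summable, since $\beta<1$. The terms with $t\geq N$ on the left of \eqref{eqfilter} are nonpositive, so it is enough to bound from below the sum $\Sigma$ over all $t\geq0$.

For $|\zeta|=1$, write $\hat u\eqdef\sum_tu^t\zeta^t$, and similarly for the other sequences. Integrals are taken with respect to the uniform probability measure on the circle. Let $\nu\eqdef1-\beta\zeta=|\nu|e^{\mathrm{i}\chi}$. Then $|\chi|<\frac\pi2$, $\frac1N\leq|\nu|\leq2$, $\hat u=\nu^{q/2}\hat m$ and $\hat v=\nu^{-q/2}\hat d$. With $Q\eqdef\|\hat d\|^2+\alpha\|\hat m\|^2$, Parseval's identity gives
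\[
\Sigma=\frac1{2\bar\eta}\int\Big(Q+2\operatorname{Re}\big[(\bar\eta e^{-\mathrm{i}q\chi}-1)\,\hat m^*\hat d\,\big]\Big).
\]
Now $2\|\hat m\|\|\hat d\|\leq Q/\sqrt\alpha$, and
\[
|\bar\eta e^{-\mathrm{i}q\chi}-1|=\sqrt{\alpha-2\bar\eta(\cos q\chi-\bar\eta)}\leq\sqrt\alpha\Big(1-\frac{\bar\eta(\cos q\chi-\bar\eta)}\alpha\Big).
\]
Hence $\Sigma\geq\frac1{2\alpha}\int(\cos q\chi-\bar\eta)Q$. By concavity, $\sin qx\geq q\sin x$ on $[0,\frac\pi2]$, so that
\[
\cos q\chi-\bar\eta=\int_{|\chi|}^{\pi/2}q\sin(qx)\,\mathrm{d}x\geq q^2\cos\chi\geq\frac{2\alpha}5\cos\chi.
\]
Also, $2\operatorname{Re}\nu=|\nu|^2+1-\beta^2\geq|\nu|^2+\frac1N$. Therefore,
\begin{equation}
\Sigma\geq\frac1{10}\int\Big(|\nu|+\frac1{N|\nu|}\Big)Q\geq\frac1{10}\int|\nu|\|\hat d\|^2+\frac\alpha{10}\int\frac{\|\hat m\|^2}{N|\nu|}+\frac1{10}\int\frac{\|\hat d\|^2}{N|\nu|}.\label{eqthree}
\end{equation}
We bound the three terms in turn.

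\emph{First term.} Since $|\nu|\leq2$, we have $\int|\nu|\|\hat d\|^2\geq\frac12\int\|\nu\hat d\|^2\geq\frac12\sum_{t<N}\|d^t-\beta d^{t-1}\|^2$.

\emph{Second term.} Let $o^t\eqdef\sum_{j\leq t}\beta^{t-j}u^j$, so that $\hat o=\hat u/\nu$. Then
\[
\frac{\|\hat m\|^2}{N|\nu|}=\frac{|\nu|^{1-q}}N\|\hat o\|^2\geq N^{q-2}\|\hat o\|^2.
\]
Summing $u^j=o^j-\beta o^{j-1}$ gives $Ng=\beta o^t+\frac1N\sum_{j\leq t}o^j$ for every $t\geq N$. Averaging over $t=N,\ldots,2N-1$, we get $N\|g\|\leq\frac2N\sum_{j<2N}\|o^j\|$. By the Cauchy--Schwarz inequality, $\sum_j\|o^j\|^2\geq N^3\|g\|^2/8$. So the second term of \eqref{eqthree} is at least $\frac\alpha{80}N^{1+q}\|g\|^2$.

\emph{Third term.} Let $S\eqdef\sum_{t<N}\zeta^t$, so that $V=\int\hat v\,\overline S$. From $\nu=(1-\zeta)+\zeta/N$, we get $|\nu S|\leq3$ and $|1-\zeta|\leq2|\nu|$. The latter inequality implies $|\nu|\geq\max(\frac1N,\frac{|\vartheta|}\pi)$ for $\zeta=e^{\mathrm{i}\vartheta}$, $|\vartheta|\leq\pi$. Thus
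\[
\int|\nu|^{-1-q}\leq\int_0^1\max\big(\tfrac1N,x\big)^{-1-q}\,\mathrm{d}x\leq\frac{2N^q}q,
\]
and, by the Cauchy--Schwarz inequality,
\[
\|V\|^2\leq\Big(3\int|\nu|^{-1-q/2}\|\hat d\|\Big)^2\leq\frac{18N^{1+q}}q\int\frac{\|\hat d\|^2}{N|\nu|}.
\]
Since $\frac q{180}\geq\frac{\alpha}{90\pi}\geq\frac\alpha{300}$, the third term of \eqref{eqthree} is at least $\frac\alpha{300}\|V\|^2/N^{1+q}$.
\end{proof}

\subsection{One cycle}\label{seccycle}

We fix a cycle $k$, drop the index $k$, and write $+$ for $k+1$. Expectations are conditional on the state at the start of the cycle. Let $u^t\eqdef\nabla f(y^t)$, and define the affine minorants of $f$
\[
\ell^t\eqdef f(y^t)+\langle u^t,\cdot-y^t\rangle,\qquad\ell\eqdef\frac1N\sum_{t<N}\ell^t.
\]
The gradient of $\ell$ is $g$, the average of the $g_i$. The shifts $h-h_i$ average to zero, so that the vectors $m^t$, $v^t$ and $g$ of the algorithm are those of Lemma~\ref{lemfilter}. Let $V$ be as in that lemma, and set
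\begin{gather*}
G\eqdef f(x)-\ell(x)\geq0,\qquad G'\eqdef f(x^+)-\ell(x^+)\geq0,\qquad H\eqdef\Var{\nabla f_i(x)-h_i},\\
D\eqdef\Gamma\|g\|^2+\frac{\|\gamma V\|^2}\Gamma,\qquad\Xi\eqdef\frac\gamma{2\bar\eta}\sum_{t<N}\big(\|d^t-m^t\|^2-\bar\eta^2\|m^t\|^2\big).
\end{gather*}
By convexity of $\mathbb{V}$ and \eqref{eqhet}, for every $x'\in\mathbb{R}^d$,
\begin{equation}
\Var{g_i-\nabla f_i(x')}\leq\frac1N\sum_{t<N}\Var{\nabla f_i(y^t)-\nabla f_i(x')}\leq2\delta\big(f(x')-\ell(x')\big).\label{eqgap}
\end{equation}

\begin{lemma}\label{lemcycle}
If $\gamma\leq\frac1{10L}$, then
\begin{align}
(1+\beta)f(x^+)&\leq\beta f(x)+\ell(\bar y)-25cD+\Xi,\label{eqc1}\\
G'&\leq G+\tfrac12D+\Xi,\label{eqc2}\\
\Exp{\Xi}&\leq2\Gamma\delta\,\Exp{G}+\Gamma H.\label{eqc3}
\end{align}
\end{lemma}

\begin{proof}
Since $\varphi_0=1$, we have $w^{t+1}-y^t=-\gamma(d^t-\beta d^{t-1})$. By smoothness and $\ell^t\leq f$,
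\begin{align*}
f(w^{t+1})&\leq\ell^t(w^{t+1})+\frac{L\gamma^2}2\|d^t-\beta d^{t-1}\|^2\\
&\leq\beta f(w^t)+\frac1N\ell^t(\bar y)-\gamma\langle u^t,v^t\rangle+\frac\gamma{20}\|d^t-\beta d^{t-1}\|^2.
\end{align*}
We sum over $t<N$ and apply Lemma~\ref{lemfilter}, multiplied by $\gamma$:
\[
\beta f(w^N)+\frac1N\sum_{t=1}^Nf(w^t)\leq\beta f(x)+\ell(\bar y)-25cD+\Xi.
\]
Summing the recursion $w^{t+1}-\beta w^t=\frac1N\bar y-\gamma v^t$ in the same way gives
\begin{equation}
\beta w^N+\frac1N\sum_{t=1}^Nw^t=\beta x+\bar y-\gamma V=(1+\beta)x^+.\label{eqbary}
\end{equation}
Jensen's inequality now yields \eqref{eqc1}.

Since $\ell$ is affine, \eqref{eqbary} implies $(1+\beta)\ell(x^+)=\beta\ell(x)+\ell(\bar y)-\langle g,\gamma V\rangle$. Subtracting this from \eqref{eqc1}, we get $(1+\beta)G'\leq\beta G+\langle g,\gamma V\rangle+\Xi$. As $\langle g,\gamma V\rangle\leq D/2$, this proves \eqref{eqc2}.

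Finally, Proposition~\ref{propb}, applied conditionally at each $t$, gives $\Exp{\Xi}\leq\frac{\gamma\bar\eta}2\sum_{t<N}\Exp{\Var{m_i^t}}$. We have $\sum_j\varphi_j=N^{q/2}$, so Young's convolution inequality and \eqref{eqgap} give
\[
\sum_{t<N}\Var{m_i^t}\leq N^q\sum_{t<N}\Var{\nabla f_i(y^t)-h_i}\leq N^{1+q}(4\delta G+2H).
\]
This proves \eqref{eqc3}.
\end{proof}

\section{Proof of Theorem~\ref{theo1}}

We keep the notation of Sect.~\ref{seccycle}, and we set
\[
\Delta\eqdef f(x)-f^\star,\qquad\tilde z\eqdef z-\sigma e,\qquad K\eqdef H+c\|h\|^2,\qquad E\eqdef\frac1n\sum_{i=1}^n\|e_i\|^2.
\]
Then $\Psi=P+\Gamma M$, with $P\eqdef(1+\beta)\Delta+\frac\mu4\|\tilde z-x^\star\|^2$ and $M\eqdef2K+16E$. We have $a\leq\sqrt c\leq\frac12$, so that $a\sigma\leq4a^2/\mu=4c\Gamma$. By \eqref{eqc3} and $\Gamma\delta\leq c$,
\begin{equation}
\Exp{\Xi}\leq2c\,\Exp{G}+\Gamma K.\label{eqxi}
\end{equation}

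We first bound $P^+$. Lines 11 and 12 give $\tilde z^+=(1-a)(\tilde z-\sigma g)+ax$. Using convexity of the squared norm, the identity $(1-a)\mu\sigma=2a$, and $\frac\mu2\|x-x^\star\|^2\leq\Delta$, we obtain
\begin{align*}
\frac\mu4\|\tilde z^+-x^\star\|^2&\leq(1-a)\frac\mu4\|\tilde z-x^\star\|^2-a\langle g,z-x^\star\rangle+a\sigma\langle g,e\rangle+\frac{a\sigma}2\|g\|^2+\frac a2\Delta\\
&\leq(1-a)\frac\mu4\|\tilde z-x^\star\|^2-a\langle g,z-x^\star\rangle+4cD+\Gamma E+\frac a2\Delta.
\end{align*}
Since $\ell(x^\star)\leq f^\star$, we also have
\[
\ell(\bar y)=(1-a)\ell(x)+a\ell(z)\leq(1-a)\big(f(x)-G\big)+af^\star+a\langle g,z-x^\star\rangle.
\]
We combine these two inequalities with \eqref{eqc1}. The inner products cancel, and the coefficient of $\Delta$ is $1+\beta-\frac a2\leq(1-\frac a4)(1+\beta)$. With \eqref{eqxi}, we get
\begin{equation}
\Exp{P^+}\leq\Big(1-\frac a4\Big)P-\Big(\frac12-2c\Big)\Exp{G}-21c\,\Exp{D}+\Gamma(K+E).\label{eqP}
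\end{equation}

We now bound $M^+$. Let $r_i\eqdef g_i+e_i-h_i^+$ be the error made by $\mathcal{M}_i$, and let $R\eqdef\frac1n\sum_i\|r_i\|^2$. Separating the average from the deviations and using \eqref{eqgap} at $x'=x$,
\begin{align*}
\frac1n\sum_{i=1}^n\|g_i+e_i-h_i\|^2&=\|g+e-h\|^2+\Var{\big(g_i-\nabla f_i(x)\big)+e_i+\big(\nabla f_i(x)-h_i\big)}\\
&\leq3\big(\|g\|^2+\|h\|^2+2\delta G+H+E\big).
\end{align*}
By Proposition~\ref{propM} and $\rho\leq c/300$,
\begin{equation}
\Exp{R}\leq\frac1{100}\Exp{c\|g\|^2+2\delta G+K+E}.\label{eqR}
\end{equation}
Since $h_i^+=g_i+e_i-r_i$, inequality \eqref{eqgap} at $x'=x^+$ gives
\[
H^+\leq3\big(2\delta G'+\Var{e_i}+\Var{r_i}\big),\qquad c\|h^+\|^2\leq3\big(c\|g\|^2+\|e\|^2+\|r\|^2\big).
\]
Hence $K^+\leq6\delta G'+3c\|g\|^2+3E+3R$. Moreover $E^+\leq R$, so that
\[
M^+\leq12\delta G'+6c\|g\|^2+6E+22R.
\]
We multiply by $\Gamma$ and use \eqref{eqc2}, \eqref{eqxi}, \eqref{eqR}, together with $\Gamma\delta\leq c$ and $\Gamma\|g\|^2\leq D$:
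\begin{align}
\Gamma\,\Exp{M^+}&\leq\Exp{12c\Big((1+2c)G+\frac D2+\Gamma K\Big)+6cD+6\Gamma E+\frac14\big(cD+2cG+\Gamma K+\Gamma E\big)}\notag\\
&\leq13c\,\Exp{G}+13c\,\Exp{D}+\Gamma\Big(\frac K2+7E\Big).\label{eqM}
\end{align}

In the sum of \eqref{eqP} and \eqref{eqM}, the coefficients of $\Exp{G}$ and $\Exp{D}$ are negative. Therefore,
\[
\Exp{\Psi^+}\leq\Big(1-\frac a4\Big)P+\Gamma\Big(\frac32K+8E\Big)\leq\Big(1-\frac a4\Big)P+\frac34\Gamma M\leq\Big(1-\frac a4\Big)\Psi.
\]
The theorem follows by taking total expectations and iterating.\qed

\section{Proof of Theorem~\ref{theo2}}

Here $\bar y=x$, $H=0$, and we can take $\delta=0$. With $\Delta\eqdef f(x)-f^\star$, inequalities \eqref{eqc1} and \eqref{eqc3} give
\[
(1+\beta)\,\Exp{\Delta^+}\leq(1+\beta)\Delta-\Exp{G+25c\,\Gamma\|g\|^2}.
\]
On the other hand,
\[
\Delta\leq f(x)-\ell(x^\star)=G+\langle g,x-x^\star\rangle\leq G+\frac{\|g\|^2}\mu+\frac\mu4\|x-x^\star\|^2\leq G+\frac{\|g\|^2}\mu+\frac\Delta2.
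\]
Since $25c\,\Gamma\mu\leq1$, it follows that $G+25c\,\Gamma\|g\|^2\geq\frac{25}2c\,\Gamma\mu\Delta$. As $1+\beta\leq2$, we get $\Exp{\Delta^+}\leq(1-6c\,\Gamma\mu)\Delta$.\qed

\section{Proof of Corollary~\ref{cor}}

Let $\Lambda\geq1$ be as stated in (i), and let $\Lambda\eqdef\log(e\kappa)$ for (ii). In both cases, take
\[
b\eqdef1+\Big\lceil\frac{2\oma\Lambda}{1-\eta^2}\Big\rceil,\qquad\mbox{so that}\qquad\eta^2\leq\bar\eta^2\leq\eta^2+\frac{1-\eta^2}{2\Lambda}.
\]
Then $c=\Theta(1)$ and $1+\oma\leq b=\mathcal{O}(1+\oma\Lambda)$. The function $x\mapsto\arcsin\sqrt x$ is Lipschitz on $[\eta^2,\frac{1+\eta^2}2]$, so that
\begin{equation}
0\leq(2-2s)-(1+q)=\mathcal{O}(1/\Lambda).\label{eqexp}
\end{equation}

(i) Take $N\eqdef\lceil\tau/b\rceil$, the least $J$ such that $\rho\leq c/300$, and $\gamma$ such that
\[
\Gamma=\min\Big(\frac{N^{1+q}}{10L},\frac c\delta,\frac1\mu\Big).
\]
Then $J=\mathcal{O}(1)$. Since $\log(\tau/b)\leq\Lambda$, \eqref{eqexp} gives $N^{1+q}\geq(\tau/b)^{1+q}=\Omega\big((\tau/b)^{2-2s}\big)$. Hence
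\[
\frac1a=\mathcal{O}\Big((b/\tau)^{1-s}\sqrt\kappa+\sqrt{\delta/\mu}+1\Big).
\]
We have $\oma\Lambda\leq\tau$ and $\omega\leq\tau$, so a cycle takes $Nb+Jb'=\mathcal{O}(\tau)$ rounds. Adding idle rounds if necessary, it takes at least $J\tau$ rounds, which ensures the bound on the number of feedback steps.

By \eqref{eqhet}, $\Var{\nabla f_i(x^0)}\leq4\delta(f(x^0)-f^\star)+2\,\Var{\nabla f_i(x^\star)}$. Therefore $\Psi^0\leq3(f(x^0)-f^\star)+\frac4\mu\Var{\nabla f_i(x^\star)}$, and Theorem~\ref{theo1} gives
\[
\Exp{\|x^k-x^\star\|^2}\leq\frac2\mu\Exp{\Psi^k}\leq8\kappa\Big(1-\frac a4\Big)^k\Big(\|x^0-x^\star\|^2+\mu^{-2}\,\Var{\nabla f_i(x^\star)}\Big).
\]
So $\lceil\frac4a\log\frac{8\kappa}\epsilon\rceil$ cycles suffice.

(ii) Take $N\eqdef\lceil(10\kappa)^{1/(1+q)}\rceil$ and $\gamma$ such that $\Gamma=1/\mu$. Then $\gamma\leq\frac1{10L}$, and $N=\mathcal{O}(\kappa^{1/(2-2s)})$ by \eqref{eqexp}. By Theorem~\ref{theo2}, $\mathcal{O}(\log\frac{8\kappa}\epsilon)$ cycles of $Nb$ rounds suffice.\qed

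\section{Proof of Theorem~\ref{theo3}}

We first build a block that cannot be crossed in fewer than $N$ rounds without feedback. We then use such blocks as the links of a chain, in the manner of the worst-case function of \citet{nes04}. The blocks are coupled so that a feedback step gains at most one of them.

\subsection{One block}

The next lemma is a Krylov lower bound for a spectrum contained in a sector. Bounds of this kind are classical \citep{dri98}, and \citet{vas26} applied potential theory to relative gradient errors. We give a proof because we need this particular form. The function $\phi$ below is built from the symbol of the shifted Gr\"unwald formula \citep{mee04}.

\begin{lemma}\label{lemblock}
Let $p\eqdef2-2s$ and $N\geq1$. There exist a finite-dimensional Euclidean space $\mathcal{H}$, a symmetric operator $A$, a linear operator $B$, and vectors $\xi,\psi\in\mathcal{H}$ such that
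\begin{gather*}
\mathrm{Id}\preceq A\preceq17N^p\,\mathrm{Id},\qquad\|B-\mathrm{Id}\|\leq\eta,\qquad\|B\|\leq1,\qquad\|\xi\|=1,\qquad\|\psi\|\leq2,\\
\langle\psi,\xi\rangle=1,\qquad\langle\psi,(BA)^j\xi\rangle=0\quad\mbox{for }j=1,\ldots,N.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\theta\eqdef\arcsin\eta=\pi s$, $\varrho\eqdef1-\frac1{2N}$, and
\[
\phi(\zeta)\eqdef1-\frac\varrho\zeta\Big(\frac{1-\zeta}{1-\varrho}\Big)^p,\qquad\mbox{so that }\phi(\varrho)=0.
\]
For $\zeta=e^{\mathrm{i}\vartheta}$ with $0\leq\vartheta\leq2\pi$, we have $-\zeta^{-1}(1-\zeta)^p=(2\sin\frac\vartheta2)^pe^{-\mathrm{i}s(\vartheta-\pi)}$. Hence, on the unit circle, $|\arg\phi|\leq\theta$ and $1\leq|\phi|\leq1+(4N)^p\leq17N^p$.

Let $\mathbb{P}_\varrho$ be the Poisson measure of the point $\varrho$ on the circle. We view the complex space $L^2(\mathbb{P}_\varrho)$ as a real Hilbert space, with $\langle u,v\rangle\eqdef\operatorname{Re}\int\overline uv\,\mathrm{d}\mathbb{P}_\varrho$. Let $A$ be the multiplication by $|\phi|$, and $B$ the multiplication by $\cos\theta\cdot\phi/|\phi|$. Then $\|B\|\leq1$, and $\|B-\mathrm{Id}\|\leq\eta$ because
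\[
\big|\cos\theta\,e^{\mathrm{i}\arg\phi}-1\big|^2=1+\cos^2\theta-2\cos\theta\cos(\arg\phi)\leq\sin^2\theta.
\]
Let $\xi\eqdef1$ and $\psi\eqdef(\varrho\zeta)^{-N}$, so that $\|\psi\|=\varrho^{-N}\leq2$. For $0\leq j\leq N$, the function $\zeta^N\phi^j$ is analytic in the open disc and continuous on the closed disc. By the Poisson formula,
\[
\langle\psi,\phi^j\rangle=\varrho^{-N}\operatorname{Re}\int\zeta^N\phi^j\,\mathrm{d}\mathbb{P}_\varrho=\phi(\varrho)^j,
\]
which is $1$ for $j=0$ and $0$ otherwise. Since $(BA)^j\xi=(\cos\theta)^j\phi^j$, all the claims hold in $L^2(\mathbb{P}_\varrho)$.

Finally, let $\mathcal{H}$ be the real span of the functions $\phi^j$ and $|\phi|\phi^j$, $0\leq j\leq N$, and let $\Pi$ be the orthogonal projection onto $\mathcal{H}$. Replace $A$, $B$, $\psi$ by $\Pi A|_{\mathcal{H}}$, $\Pi B|_{\mathcal{H}}$, $\Pi\psi$. This preserves the bounds, the vectors $(BA)^j\xi$ for $j\leq N$, and their inner products with $\psi$.
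\end{proof}

\subsection{The chain}

\noindent\textbf{The function.}\ \ Apply Lemma~\ref{lemblock} with the integer $N$ of the theorem. Set $r\eqdef1-25\sqrt{N^p/\kappa}\in[\frac12,1)$ and $\lambda\eqdef4\mu/(1-r)^2$. For $x=(x_1,\ldots,x_{2T})\in\mathcal{H}^{2T}$, with the convention $x_0\eqdef\xi$, define
\[
f(x)\eqdef\frac\lambda2\sum_{k=1}^{2T}\big\|x_k-r\langle\psi,x_{k-1}\rangle\xi\big\|_A^2,\qquad\mbox{where }\|v\|_A^2\eqdef\langle v,Av\rangle.
\]
Its minimizer is given by $x_k^\star=r^k\xi$. Let $W$ be the operator with $(Wx)_1=0$ and $(Wx)_k=\langle\psi,x_{k-1}\rangle\xi$ for $k\geq2$. The Hessian of $f$ is $\lambda(\mathrm{Id}-rW)^\top A(\mathrm{Id}-rW)$, where $A$ acts on each block. Since $\langle\psi,\xi\rangle=1$, we have $\|W^j\|\leq2$ for every $j\geq1$. Hence $\|\mathrm{Id}-rW\|\leq3$ and $\|(\mathrm{Id}-rW)^{-1}\|\leq\frac2{1-r}$. So the eigenvalues of the Hessian lie between $\lambda(1-r)^2/4=\mu$ and $153\lambda N^p=\frac{612}{625}L$.\medskip

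\noindent\textbf{The compressors.}\ \ Each round is declared \emph{active} with probability $1/(1+\oma)$, independently of the past. In an active round, every $\mathcal{C}_i$ applies $(1+\oma)B$ to each block. In the other rounds, every $\mathcal{C}_i$ returns $0$. The mean of $\mathcal{C}_i(x)$ is $Bx$ and its variance is $\oma\|Bx\|^2\leq\oma\|x\|^2$. Thus $\mathcal{C}_i\in\mathbb{C}(\eta,\oma)\subseteq\mathbb{C}(\eta,\omega)$, and the average relative variance is at most $\oma$.\medskip

\noindent\textbf{Progress of a method.}\ \ We cut the $T$ rounds into nonempty segments of consecutive rounds. A segment ends as soon as it contains $N$ active rounds, or a feedback step occurs, or the method stops. Let $\mathcal{E}_k$ be the space of vectors supported on the first $k$ blocks. We claim that $\mathcal{S}$ and all the $\mathcal{W}_i$ are contained in $\mathcal{E}_k$ after $k$ segments. A feedback step preserves this property.

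Suppose that the claim holds for $k-1$, and let $\mathcal{K}_j\eqdef\operatorname{span}\{BA\xi,\ldots,(BA)^j\xi\}$, with $\mathcal{K}_0\eqdef\{0\}$. We show that during segment $k$, when $j\leq N$ active rounds have taken place, all the subspaces are contained in $\mathcal{E}_k$ and
\begin{equation}
y_k\in\mathcal{K}_j\ \mbox{ for all }y\in\mathcal{S},\qquad m_k\in A(\mathbb{R}\xi+\mathcal{K}_j)\ \mbox{ for all }m\in\mathcal{W}_i.\label{eqinv}
\end{equation}
This holds at the start of the segment. Consider a round, and let $y\in\mathcal{S}$ be its query point. By Lemma~\ref{lemblock}, $\langle\psi,y_k\rangle=0$, so all the terms of $f$ with index larger than $k$ vanish at $y$, and so do their gradients. Hence $\nabla f(y)\in\mathcal{E}_k$, and its block $k$ is
\[
\lambda A\big(y_k-r\langle\psi,y_{k-1}\rangle\xi\big)\in A(\mathbb{R}\xi+\mathcal{K}_j).
\]
If the round is active, the messages lie in $\mathcal{E}_k$ and their block $k$ lies in $BA(\mathbb{R}\xi+\mathcal{K}_j)=\mathcal{K}_{j+1}$. Otherwise they are zero. This proves \eqref{eqinv}, and the claim.\medskip

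\noindent\textbf{Conclusion.}\ \ Let $Z\leq T$ be the number of segments. Since $\hat x\in\mathcal{E}_Z$ and $2T-Z\geq T$,
\begin{equation}
\|\hat x-x^\star\|^2\geq\sum_{k=Z+1}^{2T}r^{2k}=r^{2Z}\sum_{k=1}^{2T-Z}r^{2k}\geq\frac12r^{2Z}\|x^\star\|^2.\label{eqtail}
\end{equation}
Every segment but the last one contains $N$ active rounds or is followed by a feedback step. Since $\tau\geq(1+\oma)N$,
\[
\Exp{Z}\leq1+\frac T\tau+\frac T{(1+\oma)N}\leq1+\frac{2T}{(1+\oma)N}.
\]
For $r\in[\frac12,1)$, we have $r^2\geq\frac14$ and $r\geq e^{-2(1-r)}$. By \eqref{eqtail} and Jensen's inequality,
\[
\Exp{\|\hat x-x^\star\|^2}\geq\frac18\exp\Big(-\frac{8(1-r)T}{(1+\oma)N}\Big)\|x^\star\|^2.
\]
It remains to substitute $1-r=25N^{1-s}/\sqrt\kappa$.\qed

\section{Proof of Theorem~\ref{theo4}}

Choose $\sigma_1,\ldots,\sigma_n\in\{1,-1,-2\}$ with sum zero, which is possible for every $n\geq2$. Set $\lambda\eqdef\eta^2\delta/8$ and $r\eqdef1-\sqrt{\mu/\lambda}\in[\frac12,1)$. A point has $2T$ blocks $(x_k,x_k')\in\mathbb{R}^2$. With the convention $x_0\eqdef1$, define
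\[
f_i(x)\eqdef\frac\lambda2\sum_{k=1}^{2T}\Big(x_k-rx_{k-1}+\frac{\sigma_i}\eta x_k'\Big)^2.
\]
Every $f_i$ is convex, and its smoothness constant is at most $\lambda(4+4/\eta^2)\leq\delta$. In particular, \eqref{eqhet} holds and $f$ is $L$-smooth. The cross terms cancel in the average:
\[
f(x)=\frac\lambda2\sum_{k=1}^{2T}\Big((x_k-rx_{k-1})^2+\frac{\sum_i\sigma_i^2}{n\eta^2}(x_k')^2\Big).
\]
So $f$ is strongly convex with constant $\lambda(1-r)^2=\mu$. The point $x^\star$ with blocks $(r^k,0)$ minimizes every $f_i$.

Let $\mathcal{C}_i$ map each block $(x_k,x_k')$ to $(x_k-\eta x_k'/\sigma_i,\,x_k')$. Since $|\sigma_i|\geq1$, we have $\mathcal{C}_i\in\mathbb{C}(\eta,0)$.

We cut the rounds into nonempty segments at the feedback steps only, and we claim again that all the subspaces are supported on the first $k$ blocks after $k$ segments. Suppose that this holds for $k-1$. During segment $k$, the following properties are maintained: all vectors are supported on the first $k$ blocks; block $k$ of every vector of $\mathcal{S}$ is a multiple of $(0,1)$; and block $k$ of every vector of $\mathcal{W}_i$ is a multiple of $(1,\sigma_i/\eta)$.

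Indeed, at a query point in $\mathcal{S}$, the terms of $f_i$ with index larger than $k$ vanish. So the gradient is supported on the first $k$ blocks, and its block $k$ is a multiple of $(1,\sigma_i/\eta)$. The compressor $\mathcal{C}_i$ maps this vector to $(0,\sigma_i/\eta)$. This proves the claim.

The number $Z\leq T$ of segments satisfies $\Exp{Z}\leq F+1$, and \eqref{eqtail} holds as before. Therefore,
\[
\Exp{\|\hat x-x^\star\|^2}\geq\frac18e^{-4(1-r)F}\|x^\star\|^2,\qquad\mbox{with}\quad4(1-r)=\frac{4\sqrt8}\eta\sqrt{\frac\mu\delta}\leq\frac{12}\eta\sqrt{\frac\mu\delta}.
\]
This is the stated bound.\qed

\end{document}
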